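# A Short Proof of Rectangle-Efficient $F_k$ Estimation for Fixed Dimension or $k\ge 2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tirthapura and Woodruff showed how to approximate the frequency moment $F_k$ of a stream of rectangles with signed weights in a grid of side $\Delta$ and dimension $d$. We give a short, self-contained proof that treats every constant $k\ge0$ at once. It replaces their heavy-hitter lemmas and recursive estimator by a single maximum, analyzed with two terms of inclusion-exclusion. This gives their space bound in all dimensions and their update time for fixed $d$.

Their theorem also states an update time polynomial in $d$, a claim since reported retracted for $k=0$. We prove it for all $k\ge2$. For $k<2$ we do not prove it, and our update time has an extra factor $O(\log\Delta)^d$.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

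**General Terms:** Algorithms, Theory

**Keywords:** data streams, frequency moments, Klee's measure problem, linear sketches

## 1. INTRODUCTION

One rectangle in a spatial data stream can change the frequencies of a huge number of points. A streaming algorithm must therefore absorb the rectangle without visiting those points. Tirthapura and Woodruff [20] called such algorithms *rectangle-efficient* and designed one for each frequency moment.

Their proof has three layers: a rectangle version of CountSketch, two lemmas that extract heavy hitters from it, and a modification of the recursive estimator of Braverman and Ostrovsky [9], whose analysis is imported. We show that the last two layers can be replaced by an elementary calculation.

### 1.1 Problem Definition

Let $X=\{0,\dots,\Delta-1\}^d$ with $\Delta\ge2$, and let $N=\Delta^d$. The stream consists of $m$ pairs $(R,w)$. Here $R\subseteq X$ is a product of $d$ intervals, and $w$ is an integer of either sign that fits in a word. Let $v_x$ be the total weight of the rectangles containing $x$, and let
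$$F_k=\sum_{x\in X}|v_x|^k,\qquad\text{with } 0^0=0 .$$
For positive weights, $F_0$ is the volume of the union, and computing it is Klee's measure problem.

For $0<\varepsilon,\delta\le1/2$, an $(\varepsilon,\delta)$-approximation is an output that lies in $(1\pm\varepsilon)F_k$ with probability at least $1-\delta$. As in [20], $O^*(\cdot)$ hides a polynomial in $\varepsilon^{-1}d\log(m\Delta/\delta)$. The real number $k\ge 0$ is a constant, and the polynomial may depend on it. Throughout,
$$\gamma=\begin{cases}0&k\le2,\\ 1-2/k&k>2,\end{cases}\qquad\qquad \Lambda=2\lceil\log_2\Delta\rceil .$$

### 1.2 Our Results

The main theorem of Tirthapura and Woodruff [20, Theorem 9] states that $F_k$ can be $(\varepsilon,\delta)$-approximated in one pass with $O^*(N^\gamma)$ words of space and $O^*(N^\gamma)$ time per rectangle.

Their argument does not establish the stated dependence of the time on $d$. It combines the axes by Pagh's convolution [17], whose cost grows with the range of the hash function, and the subsampling hash has range as large as $N$. Meel, Vinodchandran and Chakraborty [16, Remark 1.8] report, for Klee's measure problem, that the claim was retracted and that the method gives time polynomial in $(\log\Delta)^d$. Li, Lin, Woodruff and Zhang [14] quote the result for constant $d$.

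We prove the following, all for signed weights.

- **Every $k\ge0$** (Theorem 6). Space $O^*(N^\gamma)$ and time $O^*(N^\gamma\Lambda^d)$ per rectangle suffice. This is the theorem of [20] with the above correction. For fixed $d$ it is the theorem as printed.
- **Every $k\ge2$** (Theorems 10 and 12). Space and time $O^*(N^\gamma)$ suffice. This is the theorem as printed, in all dimensions.
- **Every $0\le k<2$** (Theorem 11). Space and time $(\varepsilon^{-1}d\log(m\Delta/\delta))^{O(\sqrt d)}$ also suffice.

We thus fall short of the printed statement in one respect: **for $k<2$ and unbounded $d$, we do not obtain update time polynomial in $d$.** We know of no proof of that bound for signed weights.

Like the theorem of [20], our theorems do not bound the time needed to report the answer. Our main estimator scans the grid after the stream ends, within the space bound. We have not optimized the polynomial factors.

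### 1.3 Our Techniques

Give each point a uniform label $u(x)\in(0,1]$, and consider
$$Z=\max_x \frac{|v_x|^k}{u(x)} .$$
The event $Z\ge F_k/\varepsilon$ is a union of one event per point, and their probabilities sum to $\varepsilon$. If the labels are pairwise independent, the overlaps have total probability at most $\varepsilon^2/2$. So the value that $Z$ exceeds an $\varepsilon$ fraction of the time is $(1\pm O(\varepsilon))F_k/\varepsilon$.

At that height, an additive error of $F_k$ in $Z$ is harmless. We therefore need $|v_x|^k$ only to within about $u(x)F_k$. This is also the expected contribution to $F_k$ of the points with labels below $u(x)$, so a CountSketch of those points is accurate enough.

The counters, and their update by Gaussian elimination, follow [20], which builds on CountSketch [11] and on subsampling [13]. The simplification lies in how the counters are read.

### 1.4 Related Work

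Dividing by a uniform label comes from priority sampling [12] and from the precision sampling of Andoni, Krauthgamer and Onak [4]. The latter already allows pairwise independence and vector-valued entries. Tirthapura and Woodruff suggested that it could be made rectangle-efficient after discretizing its weights. Our estimator needs no weights in the counters, no reconstruction procedure, and no preliminary estimate of a norm.

Two other estimators are close to ours. Andoni [3] takes a maximum after scaling by exponential variables, for $k>2$. Braverman, Viola, Woodruff and Yang [10] take an order statistic of duplicated coordinates with pairwise independent scalings. For $k=0$, inclusion-exclusion with a pairwise independent hash is familiar from distinct counting [6].

Section 4 borrows two further ideas. Decoding a tensor one mode at a time appears in work on independence testing [8, 15]. Our sketch for $k=2$ is a tensor-train projection in the style of [18]; see also [1].

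For insertion-only streams, sampling gives update time polynomial in $d$ for $k=0$ [16] and for $0<k<1$ [5]. Bhore, Bringmann, Chan and Wang [7] estimate the volume of a union of convex bodies under deletions, in constant dimension.

**Paper Overview:** Section 2 describes the counters and Section 3 the estimator. Together they form the whole proof of Theorem 6. Section 4 is needed only to improve the dependence on $d$.

## 2. THE COUNTERS

Write each point as a string of $n=d\lceil\log_2\Delta\rceil$ bits, one axis after another.

**Fact 1.** *Let $h(x)=Hx+\beta$, where the matrix $H$ and the vector $\beta$ over $GF(2)$ are uniform and independent. For $x\ne y$, the values $h(x)$ and $h(y)$ are uniform and independent.*

*Proof.* The difference $H(x-y)$ is uniform, and $h(x)$ is uniform given $H$. ∎

Let $B$ be a power of two. A *row* on a set $S\subseteq X$ uses two independent maps as in Fact 1, read as a bucket $f:X\to\{1,\dots,B\}$ and a sign $s:X\to\{-1,1\}$. It stores the $B$ counters
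$$c_b=\sum_{y\in S,\ f(y)=b}s(y)v_y .$$
Put $a_x=|v_x|^k$ and $a(S)=\sum_{x\in S}a_x$. For $x\in S$, the row's error at $x$ is $e_x=s(x)c_{f(x)}-v_x$.

**Lemma 2.** *If $0<\eta\le1$ and $B\ge4N^\gamma/\eta$, then $\Pr[\,|e_x|^k>\eta\, a(S)\,]\le1/4$ for each $x\in S$.*

*Proof.* Let $q=\min(k,2)$. Fix $f$, and let $C$ be the set of other points of $S$ in the bucket of $x$. For $q>0$, Jensen's inequality and pairwise independence of the signs give
$$\mathbf E_s|e_x|^q\le\Big(\sum_{y\in C}v_y^2\Big)^{q/2}\le\sum_{y\in C}|v_y|^q .$$
The outer inequality also holds for $q=0$, since a nonzero sum has a nonzero term. Averaging over $f$, and using Hölder's inequality when $k>2$,
$$\mathbf E|e_x|^q\le\frac1B\sum_{y\in S}|v_y|^q\le\begin{cases}a(S)/B&k\le2,\\ N^\gamma a(S)^{2/k}/B&k>2.\end{cases}\tag{1}$$
These bounds are at most $\eta a(S)/4$ and $(\eta a(S))^{2/k}/4$, respectively. Apply Markov's inequality. ∎

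The next fact turns an error in $v_x$ into an error in $a_x$.

**Fact 3.** *There is a $K=O(\varepsilon^{-k})$, with $K\ge1$, such that for all real $z$ and $e$,*
$$\big|\,|z+e|^k-|z|^k\big|\le\varepsilon|z|^k+K|e|^k .$$

*Proof.* Choose a constant $\kappa\in(0,1/2]$ with $|(1+t)^k-1|\le|t|/\kappa$ for $|t|\le1/2$. Let $K=(2/(\kappa\varepsilon))^k$. If $|e|\le\kappa\varepsilon|z|$, the left side is at most $\varepsilon|z|^k$. Otherwise $e\ne0$, and both $|z|^k$ and $|z+e|^k$ lie in $[0,K|e|^k]$. ∎

**Rectangle-Efficiency:** Suppose $S$ consists of the grid points satisfying $O^*(1)$ affine equations over $GF(2)$. An interval is a disjoint union of at most $\Lambda$ dyadic intervals. Hence a rectangle $R$ is a disjoint union of at most $\Lambda^d$ subcubes, each obtained by fixing some bits and leaving the others free.

The points of one subcube that lie in $S$ and have a given bucket and sign are the solutions of a linear system. Their number is $0$ or $2^{\,n-\mathrm{rank}}$, and Gaussian elimination finds it. To process $(R,w)$, go through the subcubes and add to $c_b$ the weight $w$ times the difference between the counts for signs $+1$ and $-1$. This takes $O^*(\Lambda^d)$ time per counter and $O^*(1)$ working space.

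## 3. RECTANGLE-EFFICIENT $F_k$

Assume $\varepsilon\le1/20$, and set
$$L=\lceil\log_2(N/\varepsilon^2)\rceil,\qquad T=8L+1,\qquad \eta=\frac{\varepsilon^2}{2K(L+1)},\qquad M=\lceil\varepsilon^{-4}\ln(2/\delta)\rceil .$$
Let $B$ be the least power of two that is at least $4N^\gamma/\eta$. The algorithm appears in Figure 1.

> Run $M$ independent copies of steps 1–3.
>
> 1. Choose $h$ as in Fact 1 with $L$ output bits. Read $h(x)$ as an integer and put $u(x)=(h(x)+1)/2^L$.
> 2. For $j=0,\dots,L$, maintain $T$ independent rows on $S_j=\{x:u(x)\le2^{-j}\}$.
> 3. After the stream, compute $\hat Z=\max_x\hat a_x/u(x)$. Here $\hat a_x$ is the median of $|c_{f(x)}|^k$ over the rows of level $j(x)=\max\{j:x\in S_j\}$.
>
> Output the $\lceil\varepsilon M\rceil$-th largest of the $M$ values $\varepsilon\hat Z$.

**Figure 1: The estimator for $F_k$, $k\ge0$.**

If $F_k=0$, all counters vanish and the output is $0$. So assume $F_k>0$. Consider one copy, and let $Z=\max_xa_x/u(x)$.

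**Lemma 4.** *For $0<\lambda\le1$,*
$$\lambda-\lambda^2/2-\varepsilon^2\le\Pr[Z\ge F_k/\lambda]\le\lambda .$$

*Proof.* The event is the union over $x$ of the events $u(x)\le\lambda a_x/F_k$. Each has probability $\lambda a_x/F_k$ rounded down to a multiple of $2^{-L}$. Since $N2^{-L}\le\varepsilon^2$, the sum of these probabilities lies in $[\lambda-\varepsilon^2,\lambda]$. By pairwise independence, the probabilities of the pairwise intersections sum to at most $\lambda^2/2$. Apply the first two Bonferroni inequalities. ∎

**Lemma 5.** *With probability at least $1-2\varepsilon^2$, we have $|\hat Z-Z|\le\varepsilon Z+F_k$.*

*Proof.* The sum $\sum_j2^ja(S_j)$ has expectation $(L+1)F_k$. By Markov's inequality, except with probability $\varepsilon^2$,
$$a(S_j)\le2^{-j}(L+1)F_k/\varepsilon^2\qquad\text{for all } j .$$
Fix such a $u$. By Lemma 2 and Fact 3, each row of level $j(x)$ satisfies, with probability at least $3/4$,
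$$\big|\,|c_{f(x)}|^k-a_x\big|\le\varepsilon a_x+K\eta\,a(S_{j(x)})\le\varepsilon a_x+2^{-j(x)-1}F_k\le\varepsilon a_x+u(x)F_k .$$
By Hoeffding's inequality and a union bound, all the medians $\hat a_x$ obey the same bound, except with probability $N\exp(-T/8)\le\varepsilon^2$. Divide by $u(x)$ and take maxima. ∎

**Theorem 6.** *For every constant $k\ge0$, a one-pass algorithm $(\varepsilon,\delta)$-approximates $F_k$ with $O^*(N^\gamma)$ words of space and $O^*(N^\gamma\Lambda^d)$ time per rectangle. For fixed $d$, the time is $O^*(N^\gamma)$.*

*Proof.* Since $\varepsilon\le1/20$,
$$\frac{1+\varepsilon}{1-3\varepsilon}+\varepsilon\le1+7\varepsilon,\qquad\frac{1-\varepsilon}{1+5\varepsilon}-\varepsilon\ge1-7\varepsilon .$$
Combine Lemma 5 with Lemma 4, first at $\lambda=\varepsilon(1-3\varepsilon)$ and then at $\lambda=\varepsilon(1+5\varepsilon)$, where $\lambda^2/2\le\varepsilon^2$. This gives
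$$\Pr[\varepsilon\hat Z>(1+7\varepsilon)F_k]\le\varepsilon-\varepsilon^2,\qquad\Pr[\varepsilon\hat Z\ge(1-7\varepsilon)F_k]\ge\varepsilon+\varepsilon^2 .$$
By Hoeffding's inequality, except with probability $2\exp(-2\varepsilon^4M)\le\delta$, the first event occurs in fewer than $\varepsilon M$ copies and the second in at least $\varepsilon M$. The output then lies in $(1\pm7\varepsilon)F_k$. Rescale $\varepsilon$ by a constant.

There are $M(L+1)TB=O^*(N^\gamma)$ counters, each an integer of $O^*(1)$ words. The hash functions take $O^*(1)$ words. Step 3 keeps a running maximum over $x$, so it needs only $O^*(1)$ further space. Finally, $x\in S_j$ exactly when the first $j$ bits of $h(x)$ vanish, so the update procedure of Section 2 applies. ∎

For fixed hash functions, the output is a function $D$ of the numbers $|c|^k$, one for each counter $c$. This function is built from order statistics and positive scalings, so it is *nondecreasing and homogeneous of degree one*. A relative error in its arguments therefore causes at most the same relative error in its value. In particular, the powers $|c|^k$ need only be computed approximately.

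## 4. THE DEPENDENCE ON THE DIMENSION

### 4.1 Products of Sketches

A rectangle is a product set, so we can sketch groups of axes separately. To decode the result, we need Figure 1 to work when each $v_x$ is a vector. For a vector $z$, write $F_k(z)=\sum_i|z_i|^k$. We use one classical inequality.

**Fact 7** (Rosenthal [19])**.** *For $k>2$ there is a constant $C_k\ge1$ such that any finitely many independent, bounded, mean-zero random variables $\xi_y$ satisfy*
$$\mathbf E\Big|\sum_y\xi_y\Big|^k\le C_k\Big(\Big(\sum_y\mathbf E\xi_y^2\Big)^{k/2}+\sum_y\mathbf E|\xi_y|^k\Big).$$

When $k>2$, we modify Figure 1 for this subsection. The maps $f$ and $s$ are fully random and stored as tables, and $B$ is the least power of two that is at least $8C_kN^\gamma/\eta$.

**Lemma 8.** *Let each $v_x$ lie in $\mathbb R^J$ for a finite set $J$, so that each counter $c$ also lies in $\mathbb R^J$. With probability at least $1-\delta$, the value of $D$ at the numbers $F_k(c)$ lies in $(1\pm7\varepsilon)\sum_xF_k(v_x)$.*

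*Proof.* Read $|\cdot|^k$ as $F_k(\cdot)$ throughout Section 3. The analysis there uses that the $v_x$ are scalars only through Fact 3 and Lemma 2. Fact 3 extends to vectors by summing over $J$. Lemma 2 extends by summing over $J$ and applying Markov's inequality, once we know the scalar bound
$$\mathbf E|e_x|^k\le\eta\,a(S)/4 .$$
For $k\le2$ this follows from (1). For $k>2$, condition on $f(x)$ and apply Fact 7 to $\xi_y=s(y)v_y\mathbf 1[f(y)=f(x)]$ for $y\in S\setminus\{x\}$. With Hölder's inequality,
$$\mathbf E|e_x|^k\le C_k\big((N^\gamma/B)^{k/2}+1/B\big)a(S)\le2C_k(N^\gamma/B)\,a(S)\le\eta\,a(S)/4 .\qquad ∎$$

Split the axes into $r\le d$ groups, so that $X=X_1\times\dots\times X_r$. Take an independent instance of Figure 1 on each grid $X_i$. Let $A_i$ be the matrix, with entries in $\{0,\pm1\}$, that maps a vector on $X_i$ to its counters. Let $D_i$ be the corresponding output function.

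**Lemma 9.** *There is a $Q=O^*(1)$, independent of $r$, for which the following holds. The instances can be chosen with at most $Q|X_i|^\gamma$ counters each, so that an $(\varepsilon,\delta)$-approximation of $F_k$ can be computed from $(A_1\otimes\dots\otimes A_r)v$.*

*Proof.* Give each instance accuracy parameter $\varepsilon'=\varepsilon/(20r)$ and failure probability $2\exp(-W)$, with $W\ge1$ chosen below. Instance $i$ then has at most $Q_0W|X_i|^\gamma$ counters, where $1\le Q_0=O^*(1)$ does not depend on $W$.

Form a tree with root $v$. A node at depth $i-1$ is a vector on $X_i\times\dots\times X_r$. View it as a family of vectors indexed by $X_i$, and let its children be its vector counters under $A_i$. The leaves are the entries of $(A_1\otimes\dots\otimes A_r)v$. Label each leaf $c$ by $|c|^k$. Working upward, label each node at depth $i-1$ by applying $D_i$ to the labels of its children.

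A node $z$ at depth $i-1$ is independent of instance $i$. By Lemma 8, except with probability $2\exp(-W)$, applying $D_i$ to the *true* moments of its children gives $(1\pm7\varepsilon')F_k(z)$. Suppose this holds at every internal node. Each $D_i$ is nondecreasing and homogeneous, so by induction the labels at depth $i$ are within a factor $(1\pm7\varepsilon')^{r-i}$ of the true moments. The label of the root therefore lies in $(1\pm\varepsilon)F_k$.

There are at most $rN(Q_0W)^r$ internal nodes. The total failure probability is thus at most $\delta$ provided that
$$W-r\ln W\ge V:=\ln(2rN/\delta)+r\ln Q_0 .$$
Since $\ln W\le\sqrt W$, the choice $W=(V+r)^2$ works. As $r\le d$, we have $Q_0W=O^*(1)$ uniformly in $r$. ∎

**Rectangle-Efficiency:** The product sketch has at most $Q^rN^\gamma$ entries, and the tree is larger by at most a factor $r+1$. A rectangle factors as $R=R_1\times\dots\times R_r$, so the update $(R,w)$ adds
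$$w\,(A_1\mathbf 1_{R_1})\otimes\dots\otimes(A_r\mathbf 1_{R_r}) .$$
Once the $r$ factors are known, this takes $O^*(Q^rN^\gamma)$ time.

**Theorem 10.** *For every constant $k>2$ and all $d$, a one-pass algorithm $(\varepsilon,\delta)$-approximates $F_k$ with $O^*(N^{1-2/k})$ words of space and $O^*(N^{1-2/k})$ time per rectangle.*

*Proof.* If $d<1/\gamma$, then $d$ is bounded by a constant and Theorem 6 applies. Otherwise use groups of $\lfloor\gamma d\rfloor\ge\gamma d/2$ axes, the last possibly smaller. Then $r\le\lceil2/\gamma\rceil$ is bounded by a constant, so $Q^r=O^*(1)$.

Also $|X_i|\le N^\gamma$. Hence the random tables fit in $O^*(N^\gamma)$ words. Each point of $X_i$ affects $O^*(1)$ counters, so we can compute $A_i\mathbf 1_{R_i}$ in $O^*(N^\gamma)$ time by visiting every point of $R_i$. ∎

**Theorem 11.** *For every constant $0\le k<2$, a one-pass algorithm $(\varepsilon,\delta)$-approximates $F_k$ with space and time per rectangle both bounded by $(\varepsilon^{-1}d\log(m\Delta/\delta))^{O(\sqrt d)}$.*

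*Proof.* Use $r\le\lceil\sqrt d\rceil$ groups of at most $\lceil\sqrt d\rceil$ axes. The sketch has at most $Q^r$ entries. The procedure of Section 2 computes each $A_i\mathbf 1_{R_i}$ in $O^*(\Lambda^{\lceil\sqrt d\rceil})$ time. ∎

### 4.2 The Second Moment

For $k=2$, we apply the random sign sketch of Alon, Matias and Szegedy [2] one bit at a time.

**Theorem 12.** *For all $d$, a one-pass algorithm $(\varepsilon,\delta)$-approximates $F_2$ with $O^*(1)$ words of space and $O^*(1)$ time per rectangle.*

*Proof.* Extend $v$ by zero to $\{0,1\}^n$, and let $t=\lceil16n/\varepsilon^2\rceil$. For $i=1,\dots,n$, store $t\times t$ matrices $G_{i,0}$ and $G_{i,1}$ of independent uniform signs. Let $\mathbf e$ be the first standard basis vector. For $0\le i\le n$ and $z\in\{0,1\}^{n-i}$, define
$$c_i(z)=\sum_{y\in\{0,1\}^i}v_{yz}\,G_{i,y_i}\cdots G_{1,y_1}\mathbf e,\qquad Y_i=t^{-i}\sum_z\|c_i(z)\|_2^2 .$$
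Then $Y_0=F_2$. The algorithm maintains the single vector $c_n$ and outputs $Y_n$.

Condition on the matrices with index below $i$. Let $p(z)\in\mathbb R^{2t}$ be the concatenation of $c_{i-1}(0z)$ and $c_{i-1}(1z)$. The $t$ entries of $c_i(z)$ are inner products of $p(z)$ with independent random sign vectors. The square of each entry has mean $\|p(z)\|_2^2$ and variance at most $2\|p(z)\|_2^4$. So $\|c_i(z)\|_2^2/t$ has mean $\|p(z)\|_2^2$ and standard deviation at most $\sqrt{2/t}\,\|p(z)\|_2^2$.

Standard deviation is subadditive. Hence $Y_i$ has conditional mean $Y_{i-1}$ and conditional variance at most $(2/t)Y_{i-1}^2$. It follows that
$$\mathbf EY_n=F_2,\qquad\mathbf{Var}\,Y_n\le\big((1+2/t)^n-1\big)F_2^2\le\varepsilon^2F_2^2/4 .$$
By Chebyshev's inequality, $Y_n\in(1\pm\varepsilon)F_2$ with probability at least $3/4$. Take the median of $O(\log(1/\delta))$ independent copies.

The update $(R,w)$ adds to $c_n$ the vector
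$$w\sum_{x\in R}G_{n,x_n}\cdots G_{1,x_1}\mathbf e=w\,\Pi_d\cdots\Pi_1\mathbf e .$$
Here $\Pi_j$ is the sum, over the $j$-th side of $R$, of the ordered product of the matrices for the bits of axis $j$. Split that side into at most $\Lambda$ dyadic intervals. The sum over one dyadic interval is a single matrix product, with the factor $G_{i,0}+G_{i,1}$ at each free bit $i$. An update thus takes $O(n\Lambda)$ operations on $t\times t$ matrices. Every integer involved occupies $O^*(1)$ words. ∎
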